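# Learning-rate Transfer in Deep ReLU Networks with Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal update parametrization (μP) is used to tune the learning rate on a narrow network and reuse it on a wide one. Known proofs of this transfer for deep networks rely on the trained loss being a polynomial in the learning rate. For ReLU networks the loss is not even continuous. We prove transfer for ReLU networks with any fixed number $L\ge2$ of hidden layers, trained for any fixed number $T$ of SGD steps. At width $n$, the whole loss curve is within $\tilde O(n^{-1/2})$ of a smooth limit. We also find the exact rate of transfer. At a nondegenerate optimum and for $T\ge2$, the expected error of the tuned learning rate is $n^{-\beta_T}$ up to logarithmic factors, where $\beta_T=2^{T-2}/(2^T-1)$. These exponents, $1/3,\,2/7,\,4/15,\dots$, decrease to $1/4$. The $n^{-1/2}$ rate of the polynomial theory therefore fails for ReLU networks from the second step onward.

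## 1 Introduction

Searching for a learning rate on a large network is expensive. A common remedy is to parametrize the network by μP [YH21], search at a small width, and keep the result as the width grows [Y+21]. This requires more than an infinite-width limit at each fixed learning rate. The loss must converge as a function of the learning rate, and its minimizer must settle quickly.

Both facts have been proved when the trained loss is a polynomial in the learning rate [Hay25, W+26]. ReLU networks behave differently. Moving the preactivations by $x$ flips a fraction of about $x$ of the gates, which changes the backward signal by about $\sqrt x$. The next step takes another square root. Does the learning rate still transfer, and how fast?

We answer both questions. Our contributions are as follows.

- We show that the infinite-width loss is a $C^\infty$ function of the learning rate. The finite-width loss converges to it uniformly at rate $\tilde O(n^{-1/2})$, so the optimal learning rate transfers (Theorem 3.6). All layers are trained, and the ReLU is not smoothed.
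- We show that the tuned learning rate has error $\tilde O(n^{-\beta_T})$ and excess loss $\tilde O(n^{-2\beta_T})$ at infinite width (Theorem 4.1). The excess loss is polynomially smaller than $n^{-1/2}$, the kind of separation called *fast transfer* in [GWB25].
- We prove matching lower bounds for every $T\ge2$ (Theorem 4.4). The advantage $2\beta_T-\frac12=\frac1{2(2^T-1)}$ vanishes exponentially in the number of steps.

### 1.1 Related work

Hayou [Hay25] proves transfer for deep linear networks and leaves nonlinear networks open. The closest work is by Wen et al. [W+26]. They treat μP networks whose loss is a polynomial in the learning rate, and control the curve and its derivatives at rate $n^{-1/2}$. Bergna et al. [B+26] obtain finite-horizon limits for ReLU networks under an additional smoothing condition. We know of no earlier rate of transfer for deep ReLU networks. Appendix A discusses the origins of our tools.

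## 2 Notation and preliminaries

Fix training batches $X_0,\dots,X_{T-1}$ and an evaluation batch $X_T$. The columns of $X_t\in\mathbb R^{d\times B_t}$ are inputs, and batches may repeat. Labels are absorbed into losses $\mathcal L_t:\mathbb R^{B_t}\to\mathbb R$. The learning rate $\eta$ ranges over a compact interval $I\subset(0,\infty)$.

> **Algorithm 1: SGD under μP (learning rate $\eta$, width $n$)**
>
> Draw $W^1_0\in\mathbb R^{n\times d}$ and $a_0\in\mathbb R^n$ with $N(0,1)$ entries, and $W^2_0,\dots,W^L_0\in\mathbb R^{n\times n}$ with $N(0,1/n)$ entries, all independent. For $t=0,\dots,T$:
>
> 1. Set $H^0_t=X_t$, $U^l_t=W^l_tH^{l-1}_t$, $H^l_t=\max(U^l_t,0)$ and $f_t=(H^L_t)^\top a_t/n$. If $t=T$, return $R_n(\eta)=\mathcal L_T(f_T)$.
> 2. Set $\alpha_t=-\eta\nabla\mathcal L_t(f_t)$.
> 3. Set $V^L_t=a_t\alpha_t^\top$, $D^l_t=\mathbf 1[U^l_t>0]\odot V^l_t$ and, for $l\ge2$, $V^{l-1}_t=(W^l_t)^\top D^l_t$.
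> 4. Set $W^1_{t+1}=W^1_t+D^1_tX_t^\top$, $a_{t+1}=a_t+H^L_t\alpha_t$ and, for $l\ge2$, $W^l_{t+1}=W^l_t+D^l_t(H^{l-1}_t)^\top/n$.

The indicators in line 3 are the *gates*. The *tuned learning rate* $\eta_n\in I$ is any measurable choice with $R_n(\eta_n)\le\inf_IR_n+1/n$.

**Assumption 1.** Inputs are nonzero, and no two inputs in one batch are collinear. For $t\ge1$, each input of $X_t$ has nonzero inner product with some input of $X_{t-1}$.

**Assumption 2.** The losses are $C^\infty$. For $\eta\in I$ and $t<T$, no coordinate of $\nabla\mathcal L_t$ vanishes at the infinite-width output defined in Section 3.1.

Assumption 2 always holds for the logistic loss. For the squared loss it says that no limiting training residual is exactly zero.

**Conventions.** Put $\varepsilon=n^{-1/2}$ and $\gamma=2^{1-T}$, so that $\beta_T=1/(4-2\gamma)$. For matrices with $n$ rows, $\langle U,V\rangle=U^\top V/n$ and $\|U\|^2=\operatorname{tr}\langle U,U\rangle$. Constants $c>0$ and $O(1)$ do not depend on $n$ and may change between uses.

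An event holds *with overwhelming probability* (w.o.p.) if, for every $A$ and all large $n$, it fails with probability at most $\exp(-\log^An)$. We write $x\lesssim y$ if for every $A$ there is $A'$ such that $|x|\le y\log^{A'}n$ outside an event of that probability.

**Learning theory background.** Let $Z_1,\dots,Z_n$ be independent standard Gaussian vectors of fixed dimension. Write $\mathsf P_n\psi=\frac1n\sum_j\psi(Z_j)$, and let $\mathsf P\psi$ be the integral of $\psi(\zeta)$ against the standard Gaussian measure.

Call $\psi$ *tame* if it is computed from $\zeta$ and $O(1)$ real parameters by $O(1)$ arithmetic operations and comparisons. The parameters may depend on the sample. They are held fixed under $\mathsf P$.

**Lemma 2.1.** Simultaneously for all tame $\psi$ with $|\psi(\zeta)|=O(1+|\zeta|^4)$,
$$|\mathsf P_n\psi-\mathsf P\psi|\lesssim\varepsilon(\mathsf P\psi^2)^{1/2}+\varepsilon^2.$$
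If $\psi\ge0$, each of $\mathsf P_n\psi$ and $\mathsf P\psi$ is at most twice the other plus a term $\lesssim\varepsilon^2$.

*Proof.* Tame functions have pseudo-dimension $O(1)$ [GJ95]. For a $[-1,1]$-valued class of pseudo-dimension $O(1)$ and any $\lambda\ge\log n$, with probability $1-e^{-\lambda}$ all its members satisfy $|\mathsf P_n\psi-\mathsf P\psi|=O(\sqrt{\lambda\mathsf P\psi^2/n}+\lambda/n)$ [BBM05, GK06]. Apply this after truncating to a ball of polylogarithmic radius that contains the sample. For $\psi\ge0$, use $\mathsf P\psi^2\le(\sup\psi)\mathsf P\psi$ on that ball. ∎

**Gaussian conditioning.** Let $M$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries. Suppose that $M$ and $M^\top$ are applied to vectors chosen from earlier results and from randomness independent of $M$. Orthonormalize these vectors under $\langle\cdot,\cdot\rangle$ in order of arrival, skipping dependent ones. This gives *directions* $e$ for $M$ and $o$ for $M^\top$. The next lemma is a form of the conditioning technique of [Bol14, BM11, Lu21].

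**Lemma 2.2.** On an enlarged probability space, each direction has a standard Gaussian vector $z_e$ or $z_o$ in $\mathbb R^n$, independent of everything generated before it, such that every product satisfies
$$MQ=\sum_ez_e\langle e,Q\rangle+\sum_oo\langle z_o,Q\rangle-\sum_{e,o}o\,\theta_{eo}\langle e,Q\rangle,\qquad\theta_{eo}\lesssim\varepsilon.\tag{1}$$
The sums run over the directions created so far. Here $\theta_{eo}=\langle z_e,o\rangle$ if $o$ is older than $e$, and $\theta_{eo}=\langle z_o,e\rangle$ otherwise. The symmetric formula holds for $M^\top$.

*Proof.* When $e$ arrives, let $\Pi$ project onto the older directions $o$. Given the past, $(1-\Pi)Me$ is standard Gaussian on the range of $1-\Pi$. Add an independent standard Gaussian on the range of $\Pi$ to obtain $z_e$. Treat the directions $o$ symmetrically.

For $o$ older than $e$, the vector $M^\top o-z_o$ lies in the span of directions older than $o$. Hence $\langle o,Me\rangle=\langle z_o,e\rangle$, and
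$$Me=(1-\Pi)z_e+\sum_{o\text{ older than }e}o\langle z_o,e\rangle.\tag{2}$$
Multiplying by $\langle e,Q\rangle$ and summing over $e$ gives (1). Each $\theta_{eo}$ is conditionally $N(0,1/n)$. ∎

## 3 Uniform convergence of the loss curve

| Setting | Loss curve | Learning-rate error | Excess loss | Result |
|---|---|---|---|---|
| Loss polynomial in $\eta$ | $O(n^{-1/2})$ | $O(n^{-1/2})$ | $O(n^{-1})$ | [W+26] |
| ReLU, $T=2$ | $\tilde O(n^{-1/2})$ | $\tilde\Theta(n^{-1/3})$ | $\tilde\Theta(n^{-2/3})$ | Theorems 3.6, 4.1, 4.4 |
| ReLU, any $T\ge2$ | $\tilde O(n^{-1/2})$ | $\tilde\Theta(n^{-\beta_T})$ | $\tilde\Theta(n^{-2\beta_T})$ | Theorems 3.6, 4.1, 4.4 |

*Table 1: Rates at a nondegenerate optimum. Tildes hide powers of $\log n$.*

We first remove line 2 of Algorithm 1 and treat $\alpha=(\alpha_0,\dots,\alpha_{T-1})$ as a free vector with nonzero entries. Write $F_n(\alpha)=(f_0,\dots,f_T)$ for the resulting outputs.

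The history of a neuron turns out to be a tame function of a few Gaussian numbers, so Lemma 2.1 controls averages over neurons. We express the finite-width corrections as a small shift of these Gaussians. A shift changes their density smoothly, even though it changes the gates discontinuously.

### 3.1 The infinite-width limit

A *stage* is one product with $W^l_t$ or its transpose, for $l\ge2$. Number the stages in order of execution. Stage $k$ takes a *query* $Q_k$ (either $H^{l-1}_t$ or $D^l_t$) from its *source* layer. It sends a *reply* $Y_k$ (respectively $U^l_t$ or $V^{l-1}_t$) to its *target* layer, which is the source of stage $k+1$.

Let $M_k$ be the corresponding initial matrix, $W^l_0$ or $(W^l_0)^\top$. Stages $s$ and $k$ are *parallel* if $M_s=M_k$, and *opposite* if $M_s=M_k^\top$. Let $\bar Q_k$ concatenate the queries of the earlier stages opposite to $k$. Let $\hat C$ collect the Gram blocks $\hat C_{sk}=\langle Q_s,Q_k\rangle$ of parallel stages. Unrolling the updates gives
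$$Y_k=M_kQ_k+\bar Q_kN_k(\hat C)\tag{3}$$
for a fixed linear map $N_k$. For example, $U^l_t=W^l_0H^{l-1}_t+\sum_{s<t}D^l_s\langle H^{l-1}_s,H^{l-1}_t\rangle$.

The *path* $y$ of a neuron consists of its own initial weights, followed by its rows of the replies sent to its layer. Its own initial weights are a row of $W^1_0$ in layer 1, an entry of $a_0$ in layer $L$, and nothing in other layers.

A neuron's row of $Q_k$ is a piecewise linear function $q_k(y)$ of its path. The coefficients are polynomials in $\alpha$, and *the pieces do not depend on $\alpha$*. On each piece, every preactivation is a nonzero linear form in $y$.

We define one limiting random path per layer, stage by stage. Stage $k$ has a centered Gaussian row $g_k$ in its target layer. These rows are independent of the initial weights, and independent across nonparallel stages. For parallel stages their covariance is $C_{sk}=\mathbb E[q_s^\top q_k]$. Let $\bar q_k$ and $\bar g_k$ concatenate $q_s$ and $g_s$ over the earlier opposite stages. The limiting reply is
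$$y_k=g_k+\bar q_k(y)\Gamma_k,\qquad\Gamma_k=\rho_k+N_k(C),\qquad\rho_k=\operatorname{Cov}(\bar g_k)^{-1}\mathbb E[\bar g_k^\top q_k].\tag{4}$$
Proposition 3.4 shows that the inverses exist.

Write the solution of (4) as $y=\Phi_\alpha(g)$, where $g$ also includes the initial weights. Let $F(\alpha)$ be the limiting outputs, obtained by replacing the average in $f_t$ by an expectation. Its block $F_t$ depends only on $\alpha_0,\dots,\alpha_{t-1}$. We restore line 2 by setting
$$\alpha_t(\eta)=-\eta\nabla\mathcal L_t(F_t(\alpha(\eta))),\qquad R(\eta)=\mathcal L_T(F_T(\alpha(\eta))).$$
Assumption 2 says that the entries of $\alpha(\eta)$ are nonzero.

**Lemma 3.1.** Suppose $\Gamma_s$ is defined and smooth in $\alpha$ for $s<k$. Give the rows $g_s$, $s<k$, any positive definite covariance $\Sigma$, and let $y=\Phi_\alpha(g)$. Then:

(i) Each preactivation $u$ determined by $y$ satisfies $\Pr(|u|\le\tau)=O(\tau)$, locally uniformly in $(\alpha,\Sigma)$.

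(ii) The expectations defining $C$, $\rho_k$ and $F$ are $C^\infty$ functions of $(\alpha,\Sigma)$.

*Proof.* The inverse of $\Phi_\alpha$ is $g_s=y_s-\bar q_s(y)\Gamma_s$. It is triangular with unit diagonal, so it preserves volume. Also $|g|$ and $|y|$ are within constant factors of each other. The density of $y$ is therefore the Gaussian density evaluated at $g(y)$, which is $O(e^{-c|y|^2})$. This gives (i), because $u$ always equals one of finitely many nonzero linear forms.

For fixed $y$, the density and the integrands are smooth in $(\alpha,\Sigma)$. Each derivative of their product is bounded by a polynomial in $|y|$ times $e^{-c|y|^2}$. Differentiating under the integral gives (ii). ∎

### 3.2 Two runs from the same initialization

Fix a compact set $\mathcal A$ of vectors $\alpha$ with nonzero entries. Consider two runs with parameters $\alpha,\alpha'\in\mathcal A$ and the same initial weights. Primes refer to the second run.

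We allow each run a *forcing*. This is a deterministic list of polylogarithmically many gates, each of which is overridden by a prescribed value in $\{0,1\}$.

Execute the two runs together, stage by stage, and apply Lemma 2.2 to each initial matrix. The directions and their Gaussians are then shared by the runs. In each layer, let $Z_j$ collect the own initial weights of neuron $j$ and the $j$th entries of the Gaussians $z$ sent to that layer. We pad with unused Gaussians so that each stage has a fixed number of coordinates. The $Z_j$ are independent and standard Gaussian.

For each run, define $G_k$ and $S_k$ by
$$G_k=\sum_ez_e\langle e,Q_k\rangle,\qquad Y_k=G_k+S_k+\bar Q_k\Gamma_k.\tag{5}$$
Let $G(\zeta)$ be the linear map that keeps the initial weights and has blocks $\sum_e\zeta_e\langle e,Q_k\rangle$. Under $\mathsf P$, these blocks have covariance exactly $\hat C$.

A *shift* is a tame map $b(\zeta)$ with three properties. Its entries are bounded by $1/\log n$. It vanishes on the initial weights. Its coordinates at each stage depend only on the initial weights and the coordinates of earlier stages.

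A run is *described* through stage $k$ if each layer has a shift $b$ such that, for all but $\lesssim1$ neurons $j$, the path up to stage $k$ equals
$$\Phi_\alpha\big(G(Z_j+b(Z_j))\big).\tag{6}$$

**Lemma 3.2.** Let $b,b'$ be shifts with $\mathsf P_n|b|^2,\mathsf P_n|b'|^2\lesssim\varepsilon^2$. Let $\psi,\psi'$ be tame and $O(1+|\zeta|^2)$. Put $\tilde\psi(\zeta)=\psi(\zeta+b(\zeta))$ and $\operatorname{err}=\mathsf P_n\tilde\psi-\mathsf P\psi$, and likewise with primes. Then
$$|\operatorname{err}-\operatorname{err}'|\lesssim\varepsilon\big(\mathsf P_n(\tilde\psi-\tilde\psi')^2\big)^{1/2}+\mathsf P_n|b-b'|+\varepsilon^2.$$
In particular, taking $\psi'=0$ and $b'=b$ gives $\operatorname{err}\lesssim\varepsilon(\mathsf P_n\tilde\psi^2)^{1/2}+\varepsilon^2$.

*Proof.* Let $\Lambda=\exp(-b\cdot\zeta-|b|^2/2)$. The map $\zeta\mapsto\zeta+b(\zeta)$ is triangular and preserves volume, so $\mathsf P[\Lambda\tilde\psi]=\mathsf P\psi$. Thus
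$$\operatorname{err}-\operatorname{err}'=(\mathsf P_n-\mathsf P)(\tilde\psi-\tilde\psi')+\mathsf P[(\tilde\psi-\tilde\psi')(1-\Lambda)]+\mathsf P[\tilde\psi'(\Lambda'-\Lambda)].$$
On $|\zeta|\le\log n$ we have $|1-\Lambda|\lesssim|b|$ and $|\Lambda-\Lambda'|\lesssim|b-b'|$. The rest of the space contributes $o(\varepsilon^2)$ to the last two terms.

Bound the first term by Lemma 2.1 and the second by Cauchy–Schwarz. Then use Lemma 2.1 to replace $\mathsf P$ by $\mathsf P_n$ on the nonnegative functions $(\tilde\psi-\tilde\psi')^2$, $|b|^2$ and $|b-b'|$. ∎

We next measure how much fresh randomness each reply contains. Fix one of the runs. For each column of $Q_k$, take its distance from the span of the other columns of $Q_k$ and the earlier parallel queries of *both* runs. Let $\sigma_k$ be the least of these distances. Define $\sigma_k^\circ$ in the same way, with the other run's query at stage $k$ also included in the span.

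**Lemma 3.3.** Let $k\ge2$. Suppose both runs are described through stage $k-1$, with $\hat C=O(1)$ and $\sigma_s\ge c$ for $s<k$. Then w.o.p. $\sigma_k\ge c$. If also $\sigma^\circ_{k-1}\ge\varepsilon$, then w.o.p.
$$\sigma_k^\circ\ge\begin{cases}c\sqrt{\sigma^\circ_{k-1}}&\text{if }Q_k=D^L_t,\\ c\,\sigma^\circ_{k-1}&\text{otherwise.}\end{cases}$$

*Proof.* We treat the two kinds of distance together. Let $r$ be column $i$ of $Q_k$ minus any vector in the relevant span. Outside $\lesssim1$ neurons, its entries are the values of a tame function $r(\zeta)$. By Lemma 2.1, if $\mathsf P(|r|\ge x)\ge p\ge c\varepsilon$, then $\|r\|\ge x\sqrt p/2$.

In each case below we pick a column $i'$ of stage $k-1$. Let $\sigma$ be its distance of the same kind. Among the coordinates created at stage $k-1$, there is a unit vector $\nu$ such that moving $\zeta$ along $\nu$ moves column $i'$ of the reply at speed $\sigma$ and fixes the other relevant columns. The move changes neither the shift up to that stage nor the queries parallel to and earlier than $k$.

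Put $\xi=\zeta\cdot\nu$. Suppose that on an event $\mathcal E\subset\{|\xi|=O(1)\}$, a fixed move of length at most one changes $r$ by at least $2x$. Then $|r|\ge x$ before or after the move, and the Gaussian density changes by a bounded factor. Hence
$$\mathsf P(|r|\ge x)\ge c\,\mathsf P(\mathcal E).\tag{7}$$

The path (6) has density at least $c$ on any fixed bounded set. Indeed, this holds for $\zeta+b(\zeta)$, the singular values of $G$ are bounded above and below, and $\Phi_\alpha^{-1}$ preserves volume and boundedness. So any fixed nonempty open set of paths has probability at least $c$, even after intersecting with $\{|\zeta|=O(1)\}$.

*Case 1: $Q_k=H^l_t$ with $l\ge2$, or $Q_k=D^l_t$ with $l<L$.* Take $i'=i$, and let $\mathcal E$ require that the neuron is active on input $i$ at time $t$. A unit move changes $r$ by $\sigma$. So $\|r\|\ge c\sigma$.

*Case 2: $Q_k=H^1_t$ with $t\ge1$.* Let $\mathbf x$ be input $i$ of $X_t$. Choose input $i'$ of $X_{t-1}$, denoted $\tilde{\mathbf x}$, with $\mathbf x\cdot\tilde{\mathbf x}\ne0$. Pick $\bar w$ orthogonal to $\mathbf x$ and to no other input of $X_t$.

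Take generic initial weights $w_0$ near $\bar w+\lambda\tilde{\mathbf x}$ with $\lambda$ large. Set all replies to zero except entry $i'$ of the last one, which we call $v$. Then the neuron's weights at time $t$ are $w_0+v\tilde{\mathbf x}$, and they cross $\mathbf x^\perp$ near $\bar w$ as $v$ varies.

This gives two fixed closed balls $\mathcal B_\pm$ of paths. On both, no preactivation vanishes and the neuron is active on $\tilde{\mathbf x}$ at time $t-1$. All signs on the two balls agree, except for the sign on $\mathbf x$ at time $t$.

The slopes of $r$ in $v$ on the two balls differ by $\mathbf x\cdot\tilde{\mathbf x}$, so one has magnitude at least $c$. Let $\mathcal E$ require that the path lies in the concentric half of that ball. A move of small constant length changes $r$ by at least $c\sigma$. So $\|r\|\ge c\sigma$.

*Case 3: $Q_k=D^L_t$.* Take $i'=i$. The entry of the query is $\alpha_{t,i}a_t\mathbf 1[u>0]$, where $u$ is the preactivation. With probability at least $c$, the earlier coordinates are bounded, $a_0>1$, and the neuron has never been active. In that case $a_t>1$.

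Given such coordinates, $u$ is Gaussian with bounded mean and with variance between $c$ and $O(1)$. Given also $u\in(-\sigma,0]$, the variable $\xi$ has bounded mean and variance. So the event $\mathcal E$ that $a_t>1$, $u\in(-\sigma,0]$ and $|\xi|=O(1)$ has probability at least $c\sigma$. A unit move flips the gate and changes $r$ by at least $c$. So $\|r\|\ge c\sqrt\sigma$. ∎

**Proposition 3.4.** The limit (4) is well defined and smooth in $\alpha$. Let $\Delta$ and $\Delta'$ be the outputs of the two runs minus $F(\alpha)$ and $F(\alpha')$. The following hold, with bounds that do not depend on $\alpha,\alpha'\in\mathcal A$ or on the forcings of a given size.

(a) $\Delta\lesssim\varepsilon$ and $\Delta-\Delta'\lesssim\varepsilon(|\alpha-\alpha'|+\varepsilon)^\gamma$.

(b) For all $\tau\ge0$, the number of preactivations in $[-\tau,\tau]$ is $\lesssim n\tau+1$.

(c) Both runs are described through the last stage, and w.o.p. $\hat C=O(1)$ and all $\sigma_k\ge c$. All path entries are $\lesssim1$, and $\|Q_k-Q'_k\|\lesssim(|\alpha-\alpha'|+\varepsilon)^\gamma$.

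*Proof.* Put $\omega_0=\omega_1=|\alpha-\alpha'|+\varepsilon$, and $\omega_{t+1}=\sqrt{\omega_t}$ for $t\ge1$. The *level* $\omega$ is $\omega_t$ in the forward pass at time $t$, and $\omega_{t+1}$ in the backward pass.

Call a quantity $x$ *close* if $x,x'\lesssim1$ and $x-x'\lesssim\omega$. Call it *small* if $x,x'\lesssim\varepsilon$ and $x-x'\lesssim\varepsilon\omega$. Matrices with $n$ rows are measured in $\|\cdot\|$. We use two rules.

- A small quantity times a close one is small, when one of them has bounded dimensions.
- If $\Psi$ is smooth and $\hat C-C$ is small, then $\Psi(\alpha,\hat C)-\Psi(\alpha,C)$ is small. This follows by integrating $\nabla\Psi$ along the segment from $C$ to $\hat C$.

We prove the following by induction on $k$. The matrices $Q_k,Y_k$ are close and have entries $\lesssim1$. The quantities $\hat C_{sk}-C_{sk}$ and $S_k$ are small. We have $\sigma_k\ge c$. The runs are described through stage $k$ by shifts with $\mathsf P_n|b|^2\lesssim\varepsilon^2$ and $\mathsf P_n|b-b'|\lesssim\varepsilon\omega$.

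*Base case: $k=1$.* The two runs coincide, $S_1=0$, and we take $b=0$. The functions $w\mapsto\max(w\cdot\mathbf x,0)$ for inputs $\mathbf x$ of $X_0$ have kinks on distinct hyperplanes. They are therefore linearly independent, and $C_{11}$ is positive definite. Lemma 2.1 gives the claims.

*Inductive case: $k>1$.* We proceed in five steps.

**Step 1: few gates differ.** Apply Lemma 3.2 to the indicator that a preactivation lies in $[-\tau,\tau]$, and use Lemma 3.1(i). This gives (b) for the preactivations computed so far.

Consider a layer whose preactivations at time $t\ge1$ have been computed. All stages used to compute them have level at most $\omega_t$. Discard the following neurons:

- those with a forced gate;
- those with an entry of $S_s-S_s'$ exceeding $\omega_t$ in absolute value at one of these stages, of which there are $\lesssim1$ by Markov's inequality;
- those with a preactivation up to time $t$ within $\omega_t\log^An$ of zero, of which there are $\lesssim n\omega_t$ by (b).

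All entries of $G_s-G_s'$ at these stages are $\lesssim\omega_t$. By (5), the two paths of a remaining neuron differ by $\lesssim\omega_t$ for as long as their gates agree. For large $A$, their gates therefore never disagree.

So a fraction $\lesssim\omega_t$ of the gates at time $t$ differ, and
$$\|D^l_t-D'^{\,l}_t\|\lesssim\|V^l_t-V'^{\,l}_t\|+\omega_{t+1}.$$
This also holds at $t=0$, when only forced gates differ. The other operations that form a query are Lipschitz and have linear growth. Hence $Q_k$ is close and has entries $\lesssim1$.

**Step 2: Gram matrices.** Apply Lemma 3.2 to $\psi=(q_s^\top q_k)\circ\Phi_\alpha\circ G$. The neurons not described by (6) contribute $\lesssim\varepsilon^2$ to the average. So $\hat C_{sk}-\mathsf P\psi$ is small.

By Lemma 3.1, $\mathsf P\psi$ is a smooth function of $\alpha$ and the earlier blocks of $\hat C$. It equals $C_{sk}$ when those blocks take their limiting values. Thus $\hat C_{sk}-C_{sk}$ is small.

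**Step 3: nondegeneracy.** Lemma 3.3 gives $\sigma_k\ge c$. The empirical Gram matrix of the stages parallel to $k$ is therefore bounded below, and so is its limit. With Lemma 3.1, this keeps (4) well defined and smooth.

**Step 4: the correction $S_k$.** Let $o$ be a direction of $M_k^\top$. Apply Lemma 3.2 in the source layer to $\psi(\zeta)=\zeta_o\,q_k(\Phi_\alpha(G(\zeta)))$. The average of $b_o(Z_j)$ times row $j$ of $Q_k$ is small, by the bounds on the shifts and Step 1. Hence $\langle z_o,Q_k\rangle-\mathsf P\psi$ is small.

Under $\mathsf P$, the coordinate $\zeta_o$ has covariance $\langle o,\bar Q_k\rangle$ with the blocks of $G$ opposite to $k$. It is independent of the other blocks. Gaussian regression gives
$$\mathsf P\psi=\langle o,\bar Q_k\rangle\,\rho_k(\alpha,\hat C),$$
where $\rho_k(\alpha,\hat C)$ is the expression in (4) evaluated with covariance $\hat C$. Since $\sum_oo\langle o,\bar Q_k\rangle=\bar Q_k$, equations (1), (3) and (5) yield
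$$S_k=\bar Q_k\big[\rho_k(\alpha,\hat C)-\rho_k(\alpha,C)+N_k(\hat C-C)\big]+\sum_oo\cdot(\text{small}).$$
The directions $o$ are shared unit vectors, so $S_k$ is small. Its entries are at most $\sqrt n\|S_k\|\lesssim1$. By (5), $Y_k$ is close and has entries $\lesssim1$.

**Step 5: the shift.** Let $J$ have rows $\langle e,Q_k\rangle$ for the directions $e$ created at stage $k$. It is close, and $J^\top J\succeq c$ by Step 3. For these directions, define vectors $\hat b_e\in\mathbb R^n$ as the columns of
$$\Big(S_k-\sum_{e\text{ older}}\hat b_e\langle e,Q_k\rangle\Big)(J^\top J)^{-1}J^\top.$$
They are small, and they satisfy $G_k+S_k=\sum_e(z_e+\hat b_e)\langle e,Q_k\rangle$.

Each $\hat b_e$ is a linear combination of the columns of $\bar Q_k$ and $\bar Q_k'$. Let $b_e(\zeta)$ be the same combination of the tame functions describing those columns, clipped to $[-1/\log n,1/\log n]$. It depends only on earlier coordinates.

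Only $\lesssim1$ entries of $\hat b_e$ exceed $1/\log n$ in absolute value. So $b_e(Z_j)=\hat b_{e,j}$ for all but $\lesssim1$ neurons. This gives (6) and the bounds on the shifts, and completes the induction.

Finally, the arguments of Steps 1 and 2 also apply to the last preactivations and to the averages $f_t$. Since $\omega_T=(|\alpha-\alpha'|+\varepsilon)^\gamma$, this gives (a)–(c). ∎

### 3.3 From two runs to all learning rates

A union bound over a grid is not enough, because the outputs jump between grid points. Forcings account for these jumps.

**Theorem 3.5.** Let $\Delta=F_n-F$. Simultaneously for all $\alpha,\alpha'\in\mathcal A$,
$$\Delta(\alpha)\lesssim\varepsilon,\qquad\Delta(\alpha)-\Delta(\alpha')\lesssim\varepsilon(|\alpha-\alpha'|+\varepsilon)^\gamma.$$

*Proof.* Take an $n^{-2}$-net of $\mathcal A$ of polynomial size. We choose polylogarithmic numbers $\lambda_0,\dots,\lambda_{T-1}$ in turn. Let $\mathcal F_t$ be the set of forcings with at most $\lambda_s$ gates at each time $s<t$ and none later. Its size is $\exp(\operatorname{polylog}n)$.

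By Proposition 3.4(b) and a union bound, we can choose $\lambda_t$ so that the following holds w.o.p. Every run at a net point with a forcing in $\mathcal F_t$ has at most $\lambda_t$ preactivations in $[-1/n,1/n]$ at time $t$.

W.o.p., the operator norms of $W^2_0,\dots,W^L_0$ and the norms $\|W^1_0\|,\|a_0\|$ are $O(1)$. For any fixed values of all gates, the run is then $O(1)$-Lipschitz in $\alpha$ with respect to $\|\cdot\|$.

Given $\alpha$, let $\alpha^\circ$ be a nearest net point. Suppose a forcing in $\mathcal F_t$ makes the gates at $\alpha^\circ$ agree with those at $\alpha$ before time $t$. The preactivations at time $t$ then differ entrywise by $O(n^{-3/2})$. So at most $\lambda_t$ gates disagree at time $t$, and we add them to the forcing.

By induction, $F_n(\alpha)$ is within $O(n^{-2})$ of the output of a run at $\alpha^\circ$ with a forcing in $\mathcal F_T$. Apply Proposition 3.4(a) with a union bound over all pairs of such runs. ∎

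**Theorem 3.6.** Under Assumptions 1 and 2, $R$ is $C^\infty$ on $I$. Simultaneously for all $\eta,\eta'\in I$,
$$(R_n-R)(\eta)\lesssim\varepsilon,\qquad(R_n-R)(\eta)-(R_n-R)(\eta')\lesssim\varepsilon(|\eta-\eta'|+\varepsilon)^\gamma.\tag{8}$$
In particular, the distance from $\eta_n$ to the set of minimizers of $R$ tends to zero in probability.

*Proof.* Smoothness of $\alpha(\eta)$ and $R$ follows from that of $F$. Let $\mathcal A$ be a compact neighborhood of $\alpha(I)$ on which no entry vanishes. Let $\hat\alpha(\eta)$ be the vector computed by Algorithm 1. It satisfies
$$\hat\alpha_t=-\eta\nabla\mathcal L_t\big(F_t(\hat\alpha)+\Delta_t(\hat\alpha)\big),$$
and the right side depends only on earlier blocks of $\hat\alpha$.

Induction on $t$ and Theorem 3.5 give $\hat\alpha(\eta)-\alpha(\eta)\lesssim\varepsilon$. Hence $\Delta(\hat\alpha(\eta))-\Delta(\alpha(\eta))\lesssim\varepsilon^{1+\gamma}$. Expanding the recursion to first order yields
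$$R_n(\eta)-R(\eta)-v(\eta)\cdot\Delta(\alpha(\eta))\lesssim\varepsilon^{1+\gamma},\tag{9}$$
uniformly in $\eta$. Here $v$ is deterministic and smooth, and its last block is $\nabla\mathcal L_T(F_T(\alpha(\eta)))$. Theorem 3.5 now gives (8). The last claim follows from uniform convergence on a compact interval. ∎

## 4 The exact rate of transfer

**Assumption 3.** $R$ has a unique minimizer $\eta_*$ on $I$. It is interior, and $R''(\eta_*)>0$.

### 4.1 Upper bound

**Theorem 4.1.** Under Assumptions 1–3, for every $T\ge1$,
$$|\eta_n-\eta_*|\lesssim n^{-\beta_T},\qquad R(\eta_n)-R(\eta_*)\lesssim n^{-2\beta_T}.$$
The same bounds hold in expectation.

*Proof.* On $I$, the difference $R(\eta)-R(\eta_*)$ is within constant factors of $|\eta-\eta_*|^2$. Put $\delta=|\eta_n-\eta_*|$. The definition of $\eta_n$ and (8) give $\delta^2\lesssim\varepsilon(\delta+\varepsilon)^\gamma$. Hence $\delta\lesssim\varepsilon^{1/(2-\gamma)}=n^{-\beta_T}$. Both quantities are bounded, so the bounds pass to expectations. ∎

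### 4.2 A matching lower bound

We show that the fluctuations allowed by (8) do occur. Their bias is negligible and their variance has the full order, so they sometimes lower the loss away from $\eta_*$.

For $\alpha\in\mathcal A$, the output $F_n(\alpha)$ is bounded by a polynomial in the norms of the initial weights. All its moments are therefore $O(1)$.

**Lemma 4.2.** Uniformly in $\alpha\in\mathcal A$, we have $\mathbb E\Delta(\alpha)\lesssim\varepsilon^{3/2}$.

*Proof.* Consider a single unforced run. List the inner products of the forms $\langle Q,Q\rangle$ and $\langle z,Q\rangle$ needed in (1) and (3), together with the outputs. Call them $m_1,m_2,\dots$, in order of computation.

The Gram matrices are w.o.p. nondegenerate, so orthonormalization is smooth in $m$. Each reply is thus a linear combination of Gaussians $z$ and earlier queries, with coefficients smooth in the preceding $m_i$. The coefficient of the new Gaussians is the invertible matrix $J$. It follows that
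$$m_i=\mathsf P_n\psi_i(\cdot\,;m_{<i})$$
for tame functions $\psi_i$, where $\mathsf P_n$ refers to the appropriate layer. Put $\mu_i(m)=\mathsf P\psi_i(\cdot\,;m)$, and define deterministic numbers by $m_i^*=\mu_i(m^*_{<i})$.

Suppose inductively that $m_{<i}-m^*_{<i}\lesssim\varepsilon$. By Proposition 3.4, the Gram entries and outputs among $m^*_{<i}$ equal their limits in (4).

Near $m^*$, the map from $\zeta$ to the path is a triangular bijection with constant Jacobian. Its inverse has fixed pieces and smooth coefficients, so the proof of Lemma 3.1 applies. In particular $\mu_i$ is smooth, and a preactivation lies in $[-\tau,\tau]$ with probability $O(\tau)$.

Outside a set of measure $\lesssim\varepsilon$, the paths at $m$ and $m^*$ therefore have the same gates and differ by $\lesssim\varepsilon$. So $\mathsf P(\psi_i(\cdot\,;m)-\psi_i(\cdot\,;m^*))^2\lesssim\varepsilon$. Lemma 2.1 and Taylor's theorem give
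$$m_i-m_i^*-(\mathsf P_n-\mathsf P)\psi_i(\cdot\,;m^*)-\nabla\mu_i(m^*)\cdot(m_{<i}-m^*_{<i})\lesssim\varepsilon^{3/2}.$$
This continues the induction. It also expresses $\Delta(\alpha)$ as a deterministic linear combination of centered averages, plus a term $\lesssim\varepsilon^{3/2}$. Take expectations, using the moment bounds on the exceptional event. ∎

**Lemma 4.3.** Suppose Assumptions 1–3 hold, $T\ge2$, and $\nabla\mathcal L_T(F_T(\alpha(\eta_*)))\ne0$. For $n^{-2/5}\le\delta\le n^{-1/5}$, put
$$\Xi=v(\eta_*)\cdot\big[\Delta(\alpha(\eta_*+\delta))-\Delta(\alpha(\eta_*))\big].$$
There is a constant $A$, independent of $\delta$, such that for large $n$,
$$\Pr\big(\Xi\le-\varepsilon\delta^\gamma\log^{-A}n\big)\ge\log^{-A}n.$$

*Proof.* Consider the unforced runs at $\alpha=\alpha(\eta_*)$ and $\alpha'=\alpha(\eta_*+\delta)$. The distances $\sigma_k^\circ$ below refer to the primed run.

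**The runs separate.** We have $\alpha_0'=(1+\kappa)\alpha_0$ with $\kappa=\delta/\eta_*$. So the weights of each first-layer neuron satisfy $w_1'-w_0=(1+\kappa)(w_1-w_0)$.

Take the column of $H'^{\,1}_1$ for an input $\mathbf x$. Subtract any combination of its other columns and the columns of $H^1_1$ and $H^1_0$. Let $\lambda$ be the coefficient of the unprimed column of $H^1_1$ for $\mathbf x$.

For large $n$, the result is a linear form in the unprimed path on each of the balls $\mathcal B_\pm$ from Case 2 of Lemma 3.3. The two forms differ by
$$(1-\lambda)\,w_0\cdot\mathbf x+(1+\kappa-\lambda)\,(w_1-w_0)\cdot\mathbf x.$$
The first term involves only $w_0$. The second involves only the reply, and its coefficient on entry $i'$ is $(1+\kappa-\lambda)\,\mathbf x\cdot\tilde{\mathbf x}$. The difference therefore has norm at least $c\delta$ for every $\lambda$.

One of the two forms then exceeds $c\delta$ in absolute value on half of its ball. By Lemma 2.1, w.o.p. $\sigma^\circ\ge c\delta$ at this stage. From here on, Lemma 3.3 takes one square root at each of the times $1,\dots,T-1$. At the last stage we obtain $\sigma^\circ\ge c\delta^\gamma$.

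**The separation gives variance.** Choose an evaluation input $i$ whose coefficient $v_i$ in the last block of $v(\eta_*)$ is nonzero. Orthonormalize its primed column last. Let $z$ be the Gaussian of the resulting direction, and let $\mathcal G$ be everything generated before $z$.

By (2), the primed last-layer preactivations on this input are
$$u=\bar u+\sigma(1-\Pi)z.$$
Here $\bar u$, $\sigma$ and $\Pi$ are $\mathcal G$-measurable, and $\Pi$ projects onto the columns of the matrices $D^L_t$, $t<T$, of both runs. We have $\sigma\ge c\delta^\gamma$ w.o.p., and $\sigma\lesssim\delta^\gamma$ by Proposition 3.4(c).

The variable $\Xi$ depends on $z$ only through $v_i\langle a_T',\max(u,0)\rangle$. Put $\pi_j=\Pr(u_j>0\mid\mathcal G)$. Bessel's inequality and Gaussian integration by parts give
$$\operatorname{Var}(\Xi\mid\mathcal G)\ge\big|\mathbb E[\nabla_z\Xi\mid\mathcal G]\big|^2=\frac{v_i^2\sigma^2}{n}\,\|(1-\Pi)(a_T'\odot\pi)\|^2.$$

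Case 3 of Lemma 3.3, applied at time $T$ with the distances $\sigma_k$, shows that w.o.p. $\|(1-\Pi)(a_T'\odot\mathbf 1[u>0])\|\ge c$. Where $|u_j|>\sqrt\sigma$, the difference $\pi_j-\mathbf 1[u_j>0]$ is w.o.p. smaller than any power of $1/n$. The other neurons form a fraction $\lesssim\sqrt\sigma$ by Proposition 3.4(b), and the entries of $a_T'$ are $\lesssim1$. Since $\sigma$ is polynomially small, the norm in the display is w.o.p. at least $c$. Hence $\mathbb E\Xi^2\ge cs^2$, where $s=\varepsilon\delta^\gamma$.

**The fluctuation is sometimes negative.** Theorem 3.5 gives $\Xi\lesssim s$. With the moment bounds, this implies $\mathbb E|\Xi|\ge s/\operatorname{polylog}n$. Lemma 4.2 gives $\mathbb E\Xi\lesssim n^{-3/4}$, whereas $s\ge n^{-7/10}$ because $\gamma\le1/2$.

The negative part of $\Xi$ therefore has mean at least $s/\operatorname{polylog}n$. Using $\Xi\lesssim s$ once more proves the lemma. ∎

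**Theorem 4.4.** Suppose Assumptions 1–3 hold, $L\ge2$, $T\ge2$, and $\nabla\mathcal L_T(F_T(\alpha(\eta_*)))\ne0$. Then
$$\mathbb E|\eta_n-\eta_*|=\tilde\Theta(n^{-\beta_T}),\qquad\mathbb E[R(\eta_n)-R(\eta_*)]=\tilde\Theta(n^{-2\beta_T}),\qquad\beta_T=\frac{2^{T-2}}{2^T-1}.$$

*Proof.* The upper bounds are Theorem 4.1. For the lower bounds, take $A$ from Lemma 4.3, and put
$$\delta=n^{-\beta_T}\log^{-A-1}n,\qquad x=\varepsilon\delta^\gamma\log^{-A}n.$$
This $\delta$ lies in the range of that lemma, and $\delta^2=o(x)$. The quantities $\varepsilon\delta$, $\varepsilon^{1+\gamma}$ and $1/n$ are polynomially smaller than $x$.

By (9), the smoothness of $v$ and Lemma 4.3, with probability at least $\frac12\log^{-A}n$ we have
$$R_n(\eta_*+\delta)\le R_n(\eta_*)-x/2.$$
Now put $\delta_0=\delta\log^{-A'}n$ for a large constant $A'$. By (8), outside an event of probability $\exp(-\log^2n)$,
$$R_n(\eta)\ge R_n(\eta_*)-x/4\qquad\text{whenever }|\eta-\eta_*|\le\delta_0.$$
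When both displays hold, $|\eta_n-\eta_*|>\delta_0$. This gives the first lower bound. The quadratic growth of $R$ gives the second. ∎

**Remark.** For the logistic loss, Assumption 2 and the gradient condition in Theorem 4.4 hold automatically. The exponent $\beta_T$ then applies to every dataset satisfying Assumption 1 whose limiting optimum satisfies Assumption 3. It does not depend on the depth, the batch sizes or the input dimension.

## 5 Conclusion

The learning rate of a deep ReLU network transfers across widths under μP. The loss curve converges uniformly at rate $\tilde O(n^{-1/2})$, but each training step after the first halves the Hölder exponent of its fluctuations. This determines the exponent $\beta_T$ for the tuned learning rate.

Our results keep the depth, data and number of steps fixed, and we do not track the dependence of the constants on them. The lower bound concerns tuning on a single initialization. Averaging over initializations, horizons that grow with the width, and adaptive optimizers remain open.

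## A Additional related work

*Infinite-width limits.* Recursion (4) is the usual μP limit [YH21, BP22]. We write its response terms as regression coefficients to avoid differentiating a gate. Linear independence of the limiting features is proved in [C+25] for smooth activations. Lemma 3.3 is a finite-width counterpart for ReLU that also covers two nearly identical runs. Transfer at growing horizons is studied for shallow linear networks in [SI26].

*Probabilistic tools.* Finite-sample versions of Gaussian conditioning appear in the analysis of message passing [RV18]. Removing an interaction by a change of Gaussian measure, as in Lemma 3.2, is classical in mean-field dynamics [BG95]. Balancing a quadratic drift against a rough fluctuation is the argument behind cube-root asymptotics [KP90], whose exponent we recover at $T=2$.

*Pseudo-dimension of training runs.* Sharma [Sha25] uses the piecewise polynomial form of unrolled gradient descent, with the bounds of [GJ95], to obtain uniform convergence over step sizes from a sample of tasks. Lemma 2.1 uses the same kind of bound, with neurons as the sample points.
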